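# The Capacity of Secure and Private Over-the-Air Aggregation to Within a Vanishing Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning, $N$ devices transmit simultaneously so that a base station (BS) obtains the sum of their gradients. This paper determines how fast the sum can be computed when the BS must learn nothing else and an eavesdropper with $M<N$ antennas must learn nothing at all. The devices share no secret. The eavesdropper's channel is static, unknown to them, drawn from a fading law, and possibly noiseless. For arbitrary device-to-BS gains we give a closed-form rate and prove nearly matching achievability and converse bounds. For a fixed outage probability and a fixed spread of the gains, the gap is $\frac12\log(1+1/\mathrm{SNR}_{\min})+O(M\log^2N/(N-M))$. With equal gains and a noiseless eavesdropper, the rate is $(1-M/N)\frac12\log(1+\mathrm{SNR})$. No device has to be set aside as a jammer: each one uploads, and fills its surplus capacity with lattice noise that the BS removes. The main technical step is a lower bound on all sublattice determinants of a randomly deformed integer lattice. As a consequence, federated learning can attain the accuracy of a trusted curator running the Gaussian mechanism, with a semantically secure uplink.

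**Index Terms:** Federated learning, over-the-air computation, secure aggregation, semantic security, lattice codes.

## I. Introduction

Federated learning (FL) trains a model on data that stay on the devices. In each round the BS needs only the sum of the local gradients, and a wireless multiple-access channel can form this sum by superposition. Two threats follow. A curious BS may extract information about individual devices, and an eavesdropper (Eve) may overhear the transmission.

Yan et al. [1] address both threats by dividing the devices into uploaders and Gaussian jammers. They measure privacy by differential privacy (DP) and security by Eve's mean square error (MSE). The jamming also reaches the BS, so protection costs accuracy, and the jammers' data go unused. Frey et al. [2] use a helper that is stronger at the receiver than at Eve. They obtain an MSE guarantee and leave semantic security open. The schemes in [3]–[5] add noise that cancels at the BS, which requires secret randomness shared among the devices. Nordlund et al. [5] also show that cooperating eavesdroppers remove most of the protection given by channel misalignment. These works analyze particular analog schemes, and do not determine what protection must cost.

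More is known about related coding problems. Without security, compute-and-forward attains the rate $\frac12\log(1/N+\mathrm{SNR})$ [6]. Secure computation has been studied on the binary adder wiretap channel [7], and against a curious relay with no external eavesdropper [8]. For message transmission, structured jamming gives secrecy rates that grow with the power [9], [10]. The closest result is blind cooperative jamming [11], [12], in which jamming signals align at the receiver but not at Eve. With one sender, $N-1$ helpers and a single-antenna Eve, it gives the optimal $1-1/N$ secure degrees of freedom. That result concerns one message, uses weak secrecy, and leaves an $o(\log\mathrm{SNR})$ term undetermined.

### A. Contributions

- We determine the capacity of secure and private aggregation for arbitrary device-to-BS gains, any $M<N$, and any noise level at Eve, to within a gap that does not grow with the power (Theorem 4). The gap vanishes as the SNR and $N$ grow with $M\log^2N=o(N)$. To our knowledge, no constant-gap characterization was known even for $M=1$.
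- We give a keyless code that is semantically secure for every input tuple, including identical gradients (Theorem 1). It provides, through coded transmission, the guarantee asked for in [2].
- We show that all sublattice determinants governing the code's security are large with high probability, under a general fading law (Theorem 2).
- We prove a converse for all codes, even those designed with knowledge of Eve's channel (Theorem 3).
- We show that FL over this channel can emulate a trusted curator (Corollary 1).

Several ingredients come from earlier work. The alignment idea is that of [9], [11]. Gaussian sampling from lattice cosets is used in [8], [13], and the exchange of real and reference experiments follows [14]. Lemma 1 extends the $L^1$ flatness threshold of [15] to correlated sources reduced modulo one lattice. Its matrix-indexed condition resembles the decoding conditions of [16]. Theorem 2 says that a certain lattice is nearly stable in the sense discussed in [17], and its proof uses Gaussian sum estimates in the manner of [18].

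### B. Organization

Section II sets up the problem and Section III presents the code. Section IV characterizes the capacity, Section V applies the result to FL, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Preliminaries

Logarithms are natural, $|\cdot|$ is the Euclidean norm of a vector, and $\|\cdot\|$ is the operator norm. Two laws are *$\eta$-close* if their total variation distance is at most $\eta$.

### A. Channel Model

Device $k$ sends $x_k\in\mathbb R^n$, normalized to unit power. Let $X$ be the $N\times n$ matrix with rows $x_k$. The BS and Eve receive

$$y=\sum_{k=1}^N\sqrt{S_k}\,x_k+z,\qquad Z=AX+\sigma_EZ_0, \tag{1}$$

where $z$ and $Z_0$ have independent standard Gaussian entries. As in [1], the gains are real and constant during a round.

The SNRs $0<S_1\le\dots\le S_N$ are public. The matrix $A\in\mathbb R^{M\times N}$, with $1\le M<N$ and columns $a_k$, is known only to Eve. Her antennas may belong to $M$ cooperating eavesdroppers. Put

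$$C_k=\tfrac12\log(1+S_k),\qquad C_E=\tfrac12\log(1+\sigma_E^{-2}).$$

We allow $\sigma_E=0$, in which case $C_E=\infty$.

**Assumption 1.** The columns $a_k$ are independent. For some $V\ge1$, every $k$ and every unit vector $\theta$:

1. $\langle a_k,\theta\rangle$ has a density whose total variation, as a function on $\mathbb R$, is at most $V$;
2. $\mathbb E\exp(\langle a_k,\theta\rangle^2/V^2)\le2$.

This covers independent standard Gaussian entries ($V=2$), the single-antenna Rayleigh gains of [1], and comparable but unequal path losses to Eve. The densities are bounded by $V$, and $A$ has rank $M$ almost surely. The letter $c$ denotes positive constants that depend only on $V$ and may change from line to line.

### B. Security, Privacy and Capacity

Device $k$ holds $w_k\in\mathbb Z_Q$. It computes $x_k$ from $w_k$, its own private randomness, and a public seed $U$, subject to $\mathbb E|x_k|^2\le n$ for each input. The seed is independent of the inputs and of $A$, and Eve knows it. The rate is $n^{-1}\log Q$.

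**Definition 1.** A code is *$\eta$-secure at $A$* if the following hold for every $w\in\mathbb Z_Q^N$.

- *Reliability:* the BS recovers $\sum_kw_k$ from $(U,y)$ with probability at least $1-\eta$.
- *Privacy:* the law of $(U,y)$ is $\eta$-close to a law that depends on $w$ only through $\sum_kw_k$.
- *Semantic security:* the law of $(U,Z)$ is $\eta$-close to a law that does not depend on $w$.

An eavesdropper with the BS's channel learns the sum, so some matrices $A$ must be excluded.

**Definition 2.** The outage capacity $\mathcal C_\varepsilon$ is the supremum of the limiting rates of code sequences that are $\eta_n$-secure, with $\eta_n\to0$, at every $A$ in a fixed set of probability at least $1-\varepsilon$.

### C. Lattice Tools

A *Haar lattice* of covolume $\mathcal V$ is drawn from the unique $SL_n(\mathbb R)$-invariant probability law on such lattices. The Siegel–Rogers formula [19], [20] states the following for $i<n$ and Borel $F\ge0$. The expected sum of $F$ over linearly independent $i$-tuples of lattice vectors is $\mathcal V^{-i}\int F$.

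For a positive definite $j\times j$ matrix $P$, Poisson summation gives

$$\sum_{z\in\mathbb Z^j}e^{-\pi(z+x)^TP(z+x)}=(\det P)^{-1/2}\sum_{z\in\mathbb Z^j}e^{-\pi z^TP^{-1}z}\cos(2\pi z^Tx). \tag{2}$$

The sum is therefore largest at $x=0$, where it is at least $(\det P)^{-1/2}$. The decreasing function $\vartheta(x)=\sum_{z\in\mathbb Z}e^{-\pi x^2z^2}$, $x>0$, satisfies $\vartheta(x)=\vartheta(1/x)/x$.

For a positive definite $p\times p$ matrix $K$, define

$$\rho(K)=\inf\Big\{\tfrac1{2j}\log\det(BKB^T):\ 1\le j\le p,\ B\in\mathbb Z^{j\times p}\text{ of rank }j\Big\}. \tag{3}$$

This quantity is monotone in $K$ in the positive semidefinite order.

## III. The Lattice Jamming Framework

### A. Encoding and Decoding

Assume $S_1\ge1$. Fix $\gamma\in(0,1)$ and put $\alpha^2=1+1/N$.

- **Step 1: Public seed.** Draw a Haar lattice $\Lambda_f$ of covolume $(2\pi e)^{n/2}e^{n(1/N+\gamma)}$, and a uniformly random surjective homomorphism $\chi:\Lambda_f\to\mathbb Z_Q$. Let $\Lambda=\ker\chi$. Draw independent uniform dithers $t_k\in\mathbb R^n/\Lambda$. The seed is $U=(\Lambda_f,\chi,t_1,\dots,t_N)$.
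- **Step 2: Private sampling.** Device $k$ draws $v_k$ from the $\Lambda$-coset $\tau_k=t_k+\chi^{-1}(w_k)$, with probability proportional to $e^{-|v_k|^2/(2S_k)}$. It also draws $e_k\sim\mathcal N(0,N^{-2}I_n)$.
- **Step 3: Transmission.** It sends $x_k=(v_k+e_k)/(\alpha\sqrt{S_k})$, or zero if this vector has squared norm above $n$.
- **Step 4: Decoding.** The BS rounds $\alpha y-\sum_kt_k$ to the nearest point of $\Lambda_f$ and applies $\chi$.

The random choice within a coset is the jamming signal. At the BS these choices add up inside $\Lambda$, and $\chi$ removes them. At Eve they are multiplied by unrelated real gains. The weak noise $e_k$ fills the remaining gaps, which is needed when Eve is noiseless.

### B. Privacy and Security Analysis

**Lemma 1.** Fix $p$, $\kappa>0$ and $\gamma\in(0,1)$. Let $\Lambda$ be a Haar lattice of covolume $(2\pi e)^{n/2}e^{n\nu}$. Let $X$ be a $p\times n$ matrix with independent Gaussian columns of covariance $K$ and arbitrary means. Suppose that $K\succeq\kappa e^{2\nu}I$ and $\rho(K)\ge\nu+\gamma$. Then the expected total variation distance between $X\bmod\Lambda^p$ and the uniform law tends to zero exponentially in $n$, uniformly in $K$ and $\nu$.

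*Proof:* See Appendix A. ∎

Put $\delta_k=1/(N\sqrt{S_k})$, $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_N)$ and $\delta_0=e^{-C_E}$. Define $K_A$ by

$$b^TK_Ab=\min_{s\in\mathbb R^M}\Big\{\sum_k\big(\sqrt{S_k}\,b_k-\langle a_k,s\rangle\big)^2+|\Delta A^Ts|^2+\delta_0^2|s|^2\Big\}. \tag{4}$$

This is a lower bound on Eve's residual covariance for the $v_k$ when they are replaced by continuous Gaussians.

**Theorem 1.** Suppose that $R>0$ and

$$R+\frac1N+2\gamma\le\frac12\log S_1-\frac{\log N}{2(N-1)}.$$

For $Q\le e^{nR}$, the code is $\eta_n$-secure at every $A$ with $\rho(K_A)\ge R+1/N+2\gamma$. Here $\eta_n\to0$ exponentially, uniformly in $A$ and $Q$.

*Proof:* See Appendix B. ∎

Since all devices use one lattice, every system of integer combinations of their signals must remain uncertain to Eve. This is why (3) ranges over all integer matrices. The next section controls these infinitely many conditions together.

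## IV. Capacity of Secure and Private Aggregation

### A. Main Results

For $x\in[0,\infty]$, define

$$R^*(x)=\min\Bigg\{C_1,\ \min_{1\le i\le M}\frac1{N-M+i}\Big(\sum_{k=1}^{N-M+i}C_k-\sum_{k=1}^{i}\min\{C_k,x\}\Big)\Bigg\}, \tag{5}$$

and put

$$R^*=R^*(C_E),\qquad \Theta=M\log N+\log\frac{1+C_N-C_1}{\varepsilon}.$$

Throughout, $0<\varepsilon\le1/2$. The term $i$ in (5) corresponds to an Eve who nulls the $M-i$ strongest devices and listens to the others with her remaining $i$ dimensions.

**Theorem 2.** Let Assumption 1 hold, and suppose that $R_0=R^*-\frac12\log(1+1/S_1)-1/N$ is positive. With probability at least $1-\varepsilon$,

$$\rho(K_A)\ge R_0-\frac{c\,\Theta\log N}{N-M}.$$

*Proof:* See Appendices C and D. ∎

**Theorem 3.** Fix $A$ of rank $M$, with least singular value $\sigma_{\min}$. Any code sequence that is $\eta_n$-secure at $A$, with $\eta_n\to0$, has limiting rate at most $R^*\big(\frac12\log(1+\sigma_{\min}^2/\sigma_E^2)\big)$. This holds even if the code depends on $A$ and privacy is not required.

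*Proof:* See Appendix E. ∎

**Theorem 4.** Under Assumption 1, for all $1\le M<N$, all SNRs and all $\sigma_E\ge0$,

$$R^*-\frac12\log\Big(1+\frac1{S_1}\Big)-\frac{c\,\Theta\log N}{N-M}\ \le\ \mathcal C_\varepsilon\ \le\ R^*+\frac{cM\log N}{N}. \tag{6}$$

If $\sigma_E=0$, the upper bound is $R^*$.

*Proof:* The lower bound is trivial if $R_0\le0$. Otherwise, combine Theorems 1 and 2 and let $\gamma\to0$. We have $R_0\le\frac12\log S_1$, and the terms of order $(\log N)/N$ are absorbed because $\Theta\ge\log2$.

For the upper bound, consider the first $M$ columns of $A$. Each lies within $1/(8VM)$ of the span of the other $M-1$ with probability at most $1/(4M)$. The rows of the inverse of this submatrix have norms reciprocal to those distances. Hence $\sigma_{\min}\ge\zeta=1/(8VM^{3/2})$ with probability at least $3/4$, and any set of probability at least $1/2$ contains such a matrix.

Apply Theorem 3 to that matrix. If $\sigma_E=0$, the result is $R^*$. Otherwise the argument of $R^*(\cdot)$ is at least $C_E-\log(1/\zeta)$. Since $i/(N-M+i)\le M/N$, the result is at most $R^*+(M/N)\log(1/\zeta)$. ∎

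### B. Three Cases

*1) Equal gains.* If every $C_k$ equals $C$, then

$$R^*=C-\frac MN\min\{C,C_E\}.$$

The usual wiretap penalty is shared among the $N$ devices. For unequal gains, multiplying all transmit powers by $P\to\infty$ gives $\mathcal C_\varepsilon=(1-M/N)\frac12\log P+O(1)$.

*2) A single-antenna eavesdropper.* In the setting of [1],

$$R^*=\min\Big\{C_1,\ \frac1N\Big(\sum_kC_k-\min\{C_1,C_E\}\Big)\Big\}.$$

This equals $C_1$, an upper bound even without security, exactly when $\sum_k(C_k-C_1)\ge\min\{C_1,C_E\}$. The strong devices then supply the protection out of their surplus capacity while still uploading.

*3) Many devices.* We always have $R^*\ge(1-M/N)C_1$. Fix $M$, $\varepsilon$, $S_1$ and $S_N$, and let $N\to\infty$. The lower bound in (6) tends to $\frac12\log S_1$, which is also the limit of the compute-and-forward rate without security [6]. This remains true for a noiseless Eve.

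## V. Application to Federated Learning

Consider $T$ rounds with gradients $g_k\in\mathbb R^d$, $|g_k|\le G$. Fix a DP noise level $\sigma>0$ and $\eta\in(0,1)$. Put $\mu^2=2\log(3NdT/\eta)$ and $h=\sigma/(N\mu)$. Let $p$ be the least odd integer above $2(NG+\sigma\mu)/h+2N$.

As in distributed DP with secure aggregation [21], each device adds a share of the noise. Device $k$ adds $\mathcal N(0,\sigma^2I_d/N)$ to $g_k$ and rounds the result randomly, without bias, to $hq_k$ with $q_k\in\mathbb Z^d$. Its input to the code is $w_k=\sum_iq_{k,i}\,p^{i-1}\bmod p^d$. The BS reads $h\sum_kq_k$ from the balanced base-$p$ digits of the decoded sum. Each round uses a fresh seed and $n=\lceil d\log p/R\rceil$ channel uses, where $\log p=O(\log(N\mu(1+G/\sigma)))$.

In the *ideal run*, a trusted curator releases $\sum_kg_k+\xi+\xi'$ in each round, where $\xi\sim\mathcal N(0,\sigma^2I_d)$. The rounding term $\xi'$, specified in Appendix F, is generated from $\sum_kg_k+\xi$ alone. It has conditional mean zero and variance at most $\sigma^2/(4N)$ per coordinate.

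**Corollary 1.** Suppose that Theorem 1 applies in every round, and let $\eta'=\eta+2T\eta_n$.

1. The aggregates and the BS's uplink views are jointly $\eta'$-close to the ideal run with views simulated from the aggregates alone.
2. The aggregates and Eve's uplink views are jointly $\eta'$-close to the ideal run with views independent of the data and the aggregates.

*Proof:* See Appendix F. ∎

The ideal run is a post-processing of the Gaussian mechanism. Any $(\epsilon_{\rm DP},\delta)$ guarantee for it passes to the real run with $\delta$ increased by $(1+e^{\epsilon_{\rm DP}})\eta'$. Its aggregate is unbiased, weights all devices equally, and contains no jamming noise. By [2, Lemma 1], semantic security also gives MSE-security essentially at the level of the prior variance.

## VI. Conclusion

We have characterized the rate of secure and private over-the-air aggregation to within the gap in (6). Up to that gap, protection against an $M$-antenna eavesdropper costs at most a fraction $M/N$ of the weakest link's capacity. It costs nothing when the other links have enough surplus.

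The results concern a synchronized real uplink with exactly known device-to-BS gains. Eve is passive and does not collude with the BS or the devices, and the model broadcast is outside the analysis. The codes are random, the guarantees are asymptotic in the blocklength, and the constants have not been optimized. Efficient codes and the exact second-order term in $N$ are not addressed here.

## Appendix A: Proof of Lemma 1

By translation and scaling, take zero means and $\nu=0$, so that $\mathcal V=(2\pi e)^{n/2}$. Let $n>p$. Let $f$ be the density of $X$ multiplied by the indicator of $\{XX^T\succeq(1-\gamma)nK\}$, and put $m=\int f$. After whitening, Gaussian concentration shows that $1-m$ is exponentially small, independently of $K$.

Give the torus $(\mathbb R^n/\Lambda)^p$ its uniform probability measure, and let $g(X)=\mathcal V^p\sum_{D\in\Lambda^p}f(X+D)$. Then $\int g=m$, the distance to be bounded is at most $1-m+\frac12\|g-m\|_2$, and

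$$\int g^2=\mathcal V^p\sum_{D\in\Lambda^p}\int f(X)f(X+D)\,dX. \tag{7}$$

Group the matrices $D$ by their relation lattice $\{b\in\mathbb Z^p:b^TD=0\}$. This lattice is primitive, that is, it contains all integer points of its span. Let its rank be $j$, let the rows of $B$ be a basis, and complete $B$ by rows $B'$ to a unimodular matrix. The matrices in this group are exactly those for which $BD=0$ and $B'D$ is a linearly independent $(p-j)$-tuple in $\Lambda$.

Apply the Siegel–Rogers formula and change variables to $(BX,B'X)$. The group contributes $\mathcal V^j\int f_B^2$ to the expectation of (7), where $f_B$ is the marginal density of $BX$ under $f$. For $j=0$ this is $m^2$. For $j\ge1$, $f_B(Y)$ is bounded by the Gaussian density of $BX$ and vanishes unless $YY^T\succeq(1-\gamma)nBKB^T$. Hence

$$f_B\le\mathcal V^{-j}e^{\gamma jn/2}\det(BKB^T)^{-n/2}.$$

Summing over the nonzero primitive lattices gives

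$$\mathbb E\|g-m\|_2^2\le\sum_B\Big(\frac{e^{\gamma j}}{\det(BKB^T)}\Big)^{n/2}\le e^{-\gamma(n-n_0)/2}\sum_B\Big(\frac{e^{\gamma j}}{\kappa^j\det(BB^T)}\Big)^{n_0/2}$$

for $n\ge n_0=2^p+1$. We used $\det(BKB^T)\ge e^{2\gamma j}$ and $K\succeq\kappa I$. A primitive lattice of a given rank is determined by its vector of maximal minors. This is a nonzero integer vector in dimension at most $2^p$, with squared length $\det(BB^T)$. The last sum is therefore finite. ∎

## Appendix B: Proof of Theorem 1

The law of $\Lambda$ is $SL_n(\mathbb R)$-invariant. It is thus a Haar lattice of covolume $(2\pi e)^{n/2}e^{n\nu}$, with $\nu\le R+1/N+\gamma$. Below, "close" means exponentially close in $n$, jointly with $(\Lambda_f,\chi)$.

*Reference experiment.* Fix $w$. In the real experiment the cosets $\tau_k$ are independent and uniform given $(\Lambda_f,\chi)$. In the reference experiment, draw independent $v_k\sim\mathcal N(0,S_kI_n)$, and set $\tau_k=v_k\bmod\Lambda$ and $t_k=\tau_k-\chi^{-1}(w_k)$.

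The conditional law of $v$ given $\tau$ is the same in both experiments. Since $\rho(\operatorname{diag}(S_k))\ge\frac12\log S_1$, Lemma 1 shows that the experiments are close. In the reference experiment the entries of $x_k$ are independent Gaussians of variance at most $(1+N^{-2})/(1+N^{-1})<1$. Truncation in Step 3 thus has exponentially small probability, and we ignore it.

*Reliability.* The vector $\alpha y-\sum_kt_k$ is a point of $\chi^{-1}(\sum_kw_k)$ plus independent Gaussian noise of variance $1+2/N\le e^{2/N}$. The noise has norm at most $\sqrt n\,e^{1/N+\gamma/2}$ except with exponentially small probability. By the Siegel–Rogers formula, a ball of this radius about the noise contains on average at most $e^{-n\gamma/2}$ nonzero points of $\Lambda_f$. Decoding therefore fails with exponentially small probability.

*Security.* In the reference experiment, given $Z$, the matrix with rows $v_k$ has independent Gaussian columns. By linear estimation, their covariance is (4) with $\delta_0$ replaced by $\alpha\sigma_E\ge\delta_0$. It therefore dominates $K_A$. Minimizing in (4) over each $\langle a_k,s\rangle$ separately gives $K_A\succeq I/(2N^2)$.

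By Lemma 1, $\tau$ is close to uniform and independent of $Z$. The same holds for its translate $t$. The resulting law of $(U,Z)$ does not involve $w$.

*Privacy.* Let $v_\Sigma=\sum_kv_k$. In the reference experiment, given $v_\Sigma$, the columns of $(v_1,\dots,v_{N-1})$ have covariance $K'$ satisfying

$$b^TK'b=\min_{x\in\mathbb R}\sum_{k=1}^NS_k(b_k-x)^2,\qquad b_N=0.$$

Thus $K'\succeq S_1P$, where $P=I_{N-1}-\mathbf 1\mathbf 1^T/N\succeq I/N$.

Let $B\in\mathbb Z^{j\times(N-1)}$ have rank $j$. Form $\widetilde B$ by appending a zero column and then a row of ones. Then $\det(BPB^T)=\det(\widetilde B\widetilde B^T)/N$. The matrix $\widetilde B$ has rank $j+1$ and no zero column. Each column outside a fixed column basis can be exchanged into that basis, so $\widetilde B$ has at least $N-j$ nonzero maximal minors. Cauchy–Binet and the concavity of $\log(1-j/N)$ give

$$\det(BPB^T)\ge1-j/N\ge N^{-j/(N-1)}.$$

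Hence $\rho(K')\ge\frac12\log S_1-\frac{\log N}{2(N-1)}\ge\nu+\gamma$. By Lemma 1, $(t_1,\dots,t_{N-1})$ is close to uniform and independent of $v_\Sigma$. Finally,

$$t_N=v_\Sigma-\sum_{k<N}t_k-\chi^{-1}\Big(\sum_kw_k\Big)\pmod\Lambda,$$

and $\alpha y$ is $v_\Sigma$ plus independent noise. The resulting law of $(U,y)$ involves only $\sum_kw_k$. ∎

## Appendix C: Lemmas for Theorem 2

Put $u_k=C_k-R^*$, $d_k=\sqrt{S_k}e^{-R_0}$, $D=\operatorname{diag}(d_k)$ and $K=e^{-2R_0}K_A$. Then $\rho(K)=\rho(K_A)-R_0$, and

$$d_k>e^{u_k}\ge1,\qquad e^{-R^*}/N\le\delta_kd_k\le1.$$

Rescaling $s$ in (4) gives

$$b^TKb=\min_s\big\{|Db-A^Ts|^2+|\Delta A^Ts|^2+\delta_0^2|s|^2\big\}. \tag{8}$$

Equivalently, $K=D(I-\Pi)D$, where $\Pi=A^TH^{-1}A$ and $H=A(I+\Delta^2)A^T+\delta_0^2I$.

The formula (5) enters through the following lemma. It says that the available randomness covers Eve's $M$ dimensions at every resolution $e^{-\ell}$.

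**Lemma 2.** Let

$$\Gamma(\ell)=\sum_k\big[\min\{u_k,\ell\}+(\ell-C_k)^+\big]+N(\ell-C_E)^+.$$

Then $\Gamma(\ell)\ge M\ell$ for $\ell\ge0$, and $\int_0^\infty e^{M\ell-\Gamma(\ell)}d\ell\le2N+2+2(C_N-C_1)$.

*Proof:* Let $\ell\le C_E$ and $m=\#\{k:u_k<\ell\}$. Then

$$N\ell-\Gamma(\ell)=\sum_{k\le m}\big[R^*-(C_k-\ell)^+\big],$$

and each summand is at most $\ell$. If $m\le N-M$, the sum is at most $(N-M)\ell$. Otherwise, (5) with $i=m-N+M$ gives

$$mR^*\le\sum_{k\le m}C_k-\sum_{k\le i}\min\{C_k,\ell\}\le\sum_{k\le m}(C_k-\ell)^++(N-M)\ell,$$

with the same conclusion. Beyond $C_E$, the slope of $\Gamma$ is at least $N$. This proves the first claim.

The nonnegative function $\Gamma(\ell)-M\ell$ has at most $2N+2$ linear pieces, all of integer slope. A piece of nonzero slope contributes at most one to the integral. Outside $[u_1,u_N]\cup[C_1,C_N]$, the slope of $\Gamma$ is a multiple of $N$ and so differs from $M$. The flat pieces thus have total length at most $2(C_N-C_1)$. ∎

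Let $r_0=2VN$, and let $\omega_M<6$ be the volume of the unit ball in $\mathbb R^M$. Note that $r_0^M\le\varepsilon e^{c\Theta}$.

**Lemma 3.** Let $p_k\ge0$ be deterministic and $d_k$-periodic, with integral at most one over a period. Put

$$F(s)=e^{-\pi\delta_0^2|s|^2}\prod_kp_k(\langle a_k,s\rangle)\,e^{-\pi\delta_k^2\langle a_k,s\rangle^2}.$$

Then $\mathbb EF(s)\le(1+V/|s|)^N$ and $\int_{|s|\ge r_0}\mathbb EF(s)\,ds\le\omega_M\,\varepsilon e^{c\Theta}$.

*Proof:* Let $E_k$ be the expectation of the $k$th factor. The density $f$ of $\langle a_k,s\rangle$ has variation at most $V/|s|$. Comparing $f$ with its mean on successive intervals of length $d_k$ gives $\sum_zf(x+d_kz)\le1/d_k+V/|s|$. Hence

$$E_k\le1/d_k+V/|s|. \tag{9}$$

The first claim follows by independence. Also $f\le V/|s|$ and $\sum_ze^{-\pi\delta_k^2(x+d_kz)^2}\le1+1/(\delta_kd_k)$, so

$$E_k\le\frac{2V}{|s|\delta_kd_k}\le\frac{r_0e^{R^*}}{|s|}. \tag{10}$$

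Write $|s|=r_0e^\ell$ with $\ell\ge0$. Using (9) for $\ell\le C_k$ and (10) for $\ell>C_k$, we obtain

$$E_k\le(1+1/N)\exp\big(-\min\{u_k,\ell\}-(\ell-C_k)^+\big).$$

Moreover, $\pi\delta_0^2|s|^2\ge N(\ell-C_E)^+$. Thus $\mathbb EF(s)\le e^{1-\Gamma(\ell)}$. In polar coordinates the integral is at most $eM\omega_Mr_0^M\int_0^\infty e^{M\ell-\Gamma(\ell)}d\ell$, and Lemma 2 applies. ∎

The next lemma bounds every sublattice determinant by one integral. The Gaussian width is tuned separately for each device, so that no constant factor is lost per dimension.

**Lemma 4.** There are functions $p_k\le1$ as in Lemma 3 such that, for every $A$ of rank $M$ and every integer matrix $B$ of full row rank,

$$\det(BKB^T)^{-1/2}\le(\det H)^{1/2}\int_{\mathbb R^M}F(s)\,ds.$$

*Proof:* The function $\lambda\vartheta(\lambda d_k)$ tends to $1/d_k<1$ as $\lambda\to0$ and exceeds one at $\lambda=1$. Choose $\lambda_k\in(0,1)$ at which it equals one, and set

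$$p_k(x)=\lambda_k\sum_{z\in\mathbb Z}e^{-\pi\lambda_k^2(x-d_kz)^2}.$$

Its integral over a period is one, and $p_k\le p_k(0)=1$ by (2). Pairing the terms $z$ and $-z$ gives $p_k(x)\ge e^{-\pi\lambda_k^2x^2}p_k(0)$. By periodicity,

$$p_k(x)\ge e^{-\pi\lambda_k^2(x-d_kz)^2}\quad\text{for every }z\in\mathbb Z. \tag{11}$$

Let $B$ have rank $j$, and let $\Phi$ be the matrix of the injective map

$$(z,s)\mapsto(DB^Tz-A^Ts,\ \Delta A^Ts,\ \delta_0s).$$

By (8) and the Schur complement formula, $\det(\Phi^T\Phi)=\det H\cdot\det(BKB^T)$. Obtain $\Phi_\lambda$ by multiplying row $k\le N$ of $\Phi$ by $\lambda_k$.

Among the sets $J$ of $j$ linearly independent columns of $B$, choose one maximizing $\lambda_J=\prod_{k\in J}\lambda_k$. The row set of any nonzero maximal minor of $\Phi$ contains the indices of $j$ independent columns of $B$. Since all $\lambda_k\le1$, Cauchy–Binet gives $\det(\Phi_\lambda^T\Phi_\lambda)\le\lambda_J^2\det(\Phi^T\Phi)$. Therefore

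$$\det(\Phi^T\Phi)^{-1/2}\le\lambda_J\det(\Phi_\lambda^T\Phi_\lambda)^{-1/2}\le\lambda_J\sum_{z\in\mathbb Z^j}\int e^{-\pi|\Phi_\lambda(z,s)|^2}ds.$$

The last step is (2), since the integral over $s$ is a centered Gaussian function of $z$.

Fix $s$ and write $b=B^Tz$. Bound the factors $e^{-\pi\lambda_k^2(d_kb_k-\langle a_k,s\rangle)^2}$ with $k\notin J$ by (11). The map $z\mapsto b_J$ is injective, so summing the factors with $k\in J$ over all $b_J\in\mathbb Z^J$ gives an upper bound. Each of these sums is $p_k(\langle a_k,s\rangle)/\lambda_k$. The right side is thus at most $\int F$. ∎

Define

$$q(s)=\sum_k\operatorname{dist}(\langle a_k,s\rangle,d_k\mathbb Z)^2+|\Delta A^Ts|^2+\delta_0^2|s|^2.$$

For integer $b$, the minimizer $s$ in (8) satisfies $q(s)\le b^TKb$.

**Lemma 5.** Let $L,\beta\ge1$ and $s_0\ge\sqrt N/(2\beta L)$. The probability that $\|A\|\le L$ and some $s$ with $|s|\ge2s_0$ has $q(s)\le N/\beta^2$ is at most

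$$\varepsilon e^{c\Theta}(\beta L)^M\Big(\frac{e^{4\pi}(1+V/s_0)}\beta\Big)^N.$$

*Proof:* Take $p_k(x)=\beta e^{-\pi\beta^2\operatorname{dist}(x,d_k\mathbb Z)^2}$ in Lemma 3. Then $F\ge\beta^Ne^{-\pi\beta^2q}$. On the stated event, $\sqrt q$ is $2L$-Lipschitz. Hence $q\le4N/\beta^2$ on a ball of radius $r=\sqrt N/(2\beta L)$ contained in $\{|s|\ge s_0\}$, and

$$\int_{|s|\ge s_0}F\ge\omega_Mr^M\beta^Ne^{-4\pi N}.$$

By Lemma 3, the expectation of this integral is at most $\omega_M[r_0^M(1+V/s_0)^N+\varepsilon e^{c\Theta}]$. Markov's inequality completes the proof. ∎

## Appendix D: Proof of Theorem 2

Let $A_J$ be the submatrix of $A$ with columns in $J$. Assumption 1 gives $\mathbb E\exp(|A_J^T\theta|^2/V^2)\le2^{|J|}$ for unit $\theta$. A union bound over a $\frac12$-net of size $5^M$ yields

$$\Pr\big[\|A_J\|^2>4V^2(|J|+2M+t)\big]\le e^{-t}. \tag{12}$$

We use two small constants depending only on $V$. The constant $c_2$ is chosen first and $c_1$ last.

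### Case 1: $\Theta\le c_1N$

Since $\Theta\ge\log2$, a small $c_1$ also makes $N$ as large as needed.

*Step 1: Regularity of $A$.* With probability at least $1-\varepsilon/4$,

$$\|A\|\le4V\sqrt N,\quad \max_k|a_k|^2\le c\Theta,\quad \max_{|J|\le c_2N}\|A_J\|\le\frac{\sqrt N}{48V},\quad \sigma_{\min}\ge\frac{\sqrt N}{24V}.$$

The first three bounds follow from (12). For the third, take a union bound over the at most $(e/c_2)^{c_2N}$ sets, with $c_2$ and then $c_1$ small.

For the fourth, $A^T\theta$ has density at most $V^N$, so

$$\Pr\big[|A^T\theta|\le\sqrt N/(12V)\big]\le(\sqrt{2\pi e}/12)^N\le e^{-N}.$$

Use a net of mesh $1/(96V^2)$, which has at most $e^{c\Theta}$ points, together with the first bound. It follows that

$$\Pi_{kk}\le c\Theta/N,\qquad\|\Pi_{JJ}\|\le\tfrac14\quad\text{for }|J|\le c_2N. \tag{13}$$

*Step 2: Short vectors are sparse.* Apply Lemma 5 with

$$L=4V\sqrt N,\qquad s_0=\frac{\sqrt{c_2}}{16V},\qquad\beta=e^{4\pi+1}(1+V/s_0)\ge\frac2{\sqrt{c_2}}.$$

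The exceptional probability is at most $\varepsilon e^{c\Theta-N}\le\varepsilon/4$. Outside that event, any $b\in\mathbb Z^N$ with $b^TKb\le N/\beta^2$ has a minimizer with $|s|<2s_0$. Then

$$|Db|\le\sqrt N/\beta+2s_0L\le\sqrt{c_2N}.$$

Since $d_k\ge1$, the vector $b$ has at most $c_2N$ nonzero entries.

*Step 3: Large ranks.* The function $F$ of Lemma 4 is at most one. Lemma 3 therefore gives $\mathbb E\int F\le\varepsilon e^{c\Theta}$, and so $\int F\le e^{c\Theta}$ with probability at least $1-\varepsilon/4$. Also $\det H\le(2L^2+1)^M\le e^{c\Theta}$. By Lemma 4, $\det(BKB^T)\ge e^{-c\Theta}$ for all $B$ simultaneously. For ranks $j\ge j_0=N/(\beta^2\log N)$, this gives

$$\tfrac1{2j}\log\det(BKB^T)\ge-c\Theta(\log N)/N.$$

*Step 4: Small ranks.* Let $B$ have rank $j<j_0\le c_2N$, and let $J$ index $j$ independent columns of $B$. Define

$$\Sigma(\lambda)=\sum_{b\in B^T\mathbb Z^j}e^{-\pi\lambda^2b^TKb}.$$

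By (2), $\lambda^j\Sigma(\lambda)$ increases with $\lambda$ and is at least $\det(BKB^T)^{-1/2}$. Take $\lambda^2=1/\log N$. For large $N$, the terms with $b^TKb>N/\beta^2$ total at most

$$e^{-\pi j_0/2}\,\Sigma(\lambda/\sqrt2)\le e^{-\pi j_0/2}\,2^{j/2}\,\Sigma(\lambda)\le\Sigma(\lambda)/N.$$

For any other term, split $x=Db$ into its part $x_J$ on $J$ and its part $x'$ off $J$. By Step 2 and (13), $x^T\Pi x\le2x_J^T\Pi_{JJ}x_J+|x'|^2$. Hence

$$b^TKb=|x|^2-x^T\Pi x\ge x_J^T(I-2\Pi_{JJ})x_J.$$

Let $g_k\in(0,1]$, $k\in J$, be the diagonal entries of the Cholesky factor of $I-2\Pi_{JJ}$. The map $b\mapsto b_J$ is injective. Sum over $b_J\in\mathbb Z^J$ one coordinate at a time, using that a shifted Gaussian sum is largest at shift zero. These terms total at most

$$\prod_{k\in J}\vartheta(\lambda g_kd_k)\le\prod_{k\in J}\vartheta(\lambda g_k)\le\frac{\vartheta(1/\lambda)^j}{\lambda^j\det(I-2\Pi_{JJ})^{1/2}}.$$

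Now $\vartheta(1/\lambda)\le1+1/N$, and (13) gives $\det(I-2\Pi_{JJ})\ge e^{-4\operatorname{tr}\Pi_{JJ}}\ge e^{-cj\Theta/N}$. Consequently

$$(1-1/N)\det(BKB^T)^{-1/2}\le(1+1/N)^je^{cj\Theta/N},$$

so $\frac1{2j}\log\det(BKB^T)\ge-c\Theta/N$. Steps 3 and 4 cover all ranks, and the total failure probability is below $\varepsilon$.

### Case 2: $\Theta>c_1N$

By (12), $\|A\|\le L=c\sqrt\Theta$ with probability at least $1-\varepsilon/2$, where $L\ge1$. Apply Lemma 5 with $s_0=1/(4L)$ and $\log\beta=c'\Theta\log N/(N-M)$. For a large constant $c'$ we have $\beta\ge2\sqrt N$, as the lemma requires. Its bound is at most

$$\varepsilon e^{c\Theta}(cL)^{2N}\beta^{-(N-M)}.$$

This is at most $\varepsilon/2$ for large $c'$, because $N\log\Theta\le N\log N+\Theta\le c\Theta\log N$.

Outside these two events, suppose that a nonzero integer $b$ has $b^TKb\le N/\beta^2\le1/4$. Since $|Db|\ge1$, its minimizer satisfies $|A^Ts|\ge1/2$ and hence $|s|\ge2s_0$. This is the event just excluded. Thus every nonzero integer $b$ has $b^TKb>N/\beta^2$.

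By Minkowski's theorem, $B^T\mathbb Z^j$ contains a nonzero $b$ with $b^TKb\le j\det(BKB^T)^{1/j}$. Therefore $\rho(K)\ge-\log\beta$. ∎

## Appendix E: Proof of Theorem 3

We give the BS a separate link from each device and then use a degraded wiretap argument, as in [22].

Fix $1\le i\le M$ and put $m=N-M+i$. Let $W=(W_1,\dots,W_m)$ be independent uniform inputs, and set the other inputs to zero. Let $S=\min\{S_i,\sigma_{\min}^2/\sigma_E^2\}$ and $0<S'<S$. Write $X'$ for the first $m$ rows of $X$. Obtain $Y$ from $X'$ by adding independent Gaussian noise of variance $1/\max\{S_k,S\}$ to row $k$.

*Decodability.* From $U$ and row $k$ of $Y$, one can simulate the BS's observation with all other inputs equal to zero. Reliability holds for every input tuple, so this recovers $W_k$ with error probability at most $\eta_n$. The same simulation works from $x_1$ plus noise of variance $1/S_1$, which bounds the rate by $C_1$. Fano's inequality also gives

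$$I(W;Y|U)\ge m(1-\eta_n)\log Q-m\log2. \tag{14}$$

*Secrecy.* The row space of $A$ contains an $i$-dimensional subspace that vanishes on the last $N-m$ coordinates. Let the rows of $E\in\mathbb R^{i\times m}$ be an orthonormal basis for it. Add independent noise to $Y$ to raise every noise variance to $1/S'$, multiply by $E$, and call the result $Z'$.

Eve can form $EX'$ with a linear filter of norm at most $1/\sigma_{\min}$. The filtered noise has covariance at most $I/S$, so she can simulate $Z'$ by adding noise. By semantic security and the continuity of conditional entropy [23],

$$I(W;Z'|U)\le I(W;U,Z)\le\eta_nm\log Q+2\log2. \tag{15}$$

*The Gaussian bound.* We have

$$I(W;Y|U)-I(W;Z'|U)=I(W;Y|Z',U)\le h(Y|Z',U)-h(Y|Z',X').$$

The last entropy is finite and does not depend on the input law. Let $P$ be the linear minimum MSE estimator of a column of $Y$ from the corresponding column of $Z'$ when the input is $\mathcal N(0,I_m)$. Then $h(Y|Z',U)\le h(Y-PZ'|U)$.

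Given $U$, the rows of $X'$ are independent. Their conditional covariance, averaged over $U$ and the $n$ columns, is therefore diagonal and at most $I_m$. By the Gaussian maximum entropy bound, the difference above is at most its value for independent standard Gaussian inputs, namely

$$n\Big[\sum_{k\le m}\tfrac12\log(1+\max\{S_k,S\})-\tfrac i2\log(1+S')\Big].$$

As $S'\uparrow S$, the bracket tends to $\sum_{k\le m}C_k-\sum_{k\le i}\min\{C_k,x\}$, where $x=\frac12\log(1+\sigma_{\min}^2/\sigma_E^2)$. Combining this with (14) and (15) gives term $i$ of (5). ∎

## Appendix F: Proof of Corollary 1

Condition on the past and on the gradients of one round. We make three replacements.

First, replace the decoded value by $\sum_kw_k$, and replace the adversary's view by the law in Definition 1. This costs at most $2\eta_n$ in total variation. The BS's view is now generated from $\sum_kq_k$ alone, and Eve's view is generated independently.

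Second, replace the digit expansion by $\sum_kq_k$. Let $\xi$ be the total Gaussian noise. The two agree unless some coordinate of $\xi$ exceeds $\sigma\mu$ in magnitude, which has probability at most $2de^{-\mu^2/2}$.

Third, condition on $\sum_kg_k+\xi$. In each coordinate, the first $N-1$ noisy gradients have covariance

$$\frac{\sigma^2}N\Big(I-\frac{\mathbf 1\mathbf 1^T}N\Big)\succeq\mu^2h^2I.$$

By (2), a Gaussian of standard deviation $\mu h$ is $e^{-\mu^2/2}$-close to uniform modulo $h$. We may thus replace their residues modulo $h$ by independent uniform residues, at a cost of at most $(N-1)de^{-\mu^2/2}$. The last device's residue is then determined by these and the sum.

The rounding errors are generated independently from the residues, each with mean zero and variance at most $h^2/4$ per coordinate. Their total is the term $\xi'$ of the ideal run.

The last two replacements cost at most $3Nde^{-\mu^2/2}=\eta/T$ together. Summing over the $T$ rounds proves both claims. ∎
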